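\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\nodes}{{\mathcal{N}}}
\newcommand{\arcs}{{\mathcal{A}}}
\newcommand{\LL}{{\mathcal{L}}}
\newcommand{\TT}{{\mathcal{T}}}
\newcommand{\WW}{{\mathcal{W}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{data}{Data}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A common clock gives memoryless convex consensus in linear time
on time-dependent directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Moreau's model of consensus, $n$~agents in~$\R^d$ have no memory,
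and each of them moves, by a continuous rule, into the relative
interior of the convex hull of its own state and the states it
currently receives.  They reach agreement if every $T+1$ consecutive
communication graphs jointly contain a directed spanning tree.  The
standard bounds on the time this takes are exponential in~$n$.  We
show that the best possible asymptotic number of steps per halving of
the disagreement lies between $(n-2)(T+1)$ and $d(n-1)(T+1)$ for
$n\geq4$.  The upper bound comes from periodic rules for identical
agents who share a clock and a coordinate system and know a bound on
$(n-1)(T+1)$.  The clock cannot be dispensed with: for $T\geq2$, every
time-invariant rule for identical agents needs at least of the order
of $(nT)^2/\log(nT)$ steps per halving.  Finally, we give a single
time-invariant rule on~$\R^d$, independent of $n$ and~$T$, that
reaches accuracy~$\eps$ from a ball of radius~$\rho$ about the origin
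in time polynomial in $n$, $T$, $\rho$ and~$1/\eps$, with a degree
that grows exponentially in~$d$.
\\[2ex] {\bf Keywords:} multi-agent systems, consensus, convergence
time, directed graphs, periodic feedback.
\end{abstract}

\section{Introduction}

Moreau~\cite{Mo:03} identified a mechanism that many models of
synchronization, swarming and distributed decision making have in
common: each agent moves strictly inside the convex hull of the states
that it sees.  He proved that such a system is uniformly globally
attractive exactly when, for some~$T$, every union of $T+1$
consecutive communication graphs has a node that is connected to all
others.  His proof shows that the convex hull of all states shrinks
within
\begin{equation}\label{e:tau}
\tau=(n-1)(T+1)
\end{equation}
steps.  It relies on compactness and does not say by how much.  The
paper closes by asking how the speed of convergence is related to the
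communication topology.

Under Moreau's condition alone, the published estimates that we know
of for rules of this kind are exponential in~$n$.  For $T=0$ and
weights bounded below by~$\alpha$, accuracy~$\eps$ is reached in
$O(n\alpha^{-n}\log(1/\eps))$ steps, and the equal-weights rule does
need exponential time; see \cite{CaMoAn:08,ChFuNo:15,ChFuNo:16}.
Better bounds are available for more special graphs.  Examples are
graphs that carry doubly stochastic weights~\cite{NeOlOzTs:09}, and
graphs in which any two agents hear a common agent at every
step~\cite{ChFuNo:16b,FuNo:18,AaMeSc:26}.

The closest earlier work obtains speed by leaving the model.  In the
amortized midpoint algorithm of Charron-Bost, F\"ugger and
Nowak~\cite{ChFuNo:16}, the agents store and relay extreme values for
$n-1$ steps and then jump to the midpoint of what they have collected.
For $T=0$ this halves the disagreement every $n-1$ steps.  F\"ugger,
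Nowak and Schwarz~\cite{FuNoSc:21} showed that no algorithm can do so
in fewer than $n-2$ steps on average.  The algorithm needs a clock,
extra variables, and messages that carry more than the current state,
and its jumps may end outside the convex hull of the current
neighbors.  It is therefore not available to agents who merely sense
each other's positions.

We show that, of these resources, the clock is enough, provided that
the agents have a common coordinate system.  There are three results.
\begin{enumerate}
\item
For given $n$, $T$ and~$d$ there are periodic rules on~$\R^d$, the
same for all agents, that satisfy all of Moreau's assumptions and
whose asymptotic number of steps per halving is arbitrarily close
to~$d\tau$ or smaller (Theorem~\ref{t:periodic}).  Together with the
lower bound of~\cite{FuNoSc:21}, this determines the optimal speed in
Moreau's model within a factor $(n-1)/(n-2)$ on the line, and within a
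constant factor in every fixed dimension ($n\geq4$).
\item
For $T\geq2$, every time-invariant convex rule for identical agents,
continuous or not, needs at least of the order of
$\tau^2/\log\tau$ steps per halving (Theorem~\ref{t:lower}; $n\geq3$
and $\tau$ large).
\item
In each dimension there is one continuous, time-invariant rule,
independent of $n$ and~$T$, whose convergence time is polynomial in
$n$, $T$, the norm of the initial states and the inverse of the
absolute accuracy (Theorem~\ref{t:universal}).  The degree of the
polynomial is exponential in~$d$.
\end{enumerate}

The usual estimates are exponential because the influence of one agent
on another is multiplied by a weight at every link of a chain.  Our
rules instead pass an \emph{inequality} along the chain, with a small
additive loss at each link.  In Theorem~\ref{t:periodic} the
inequality says that a state lies on one side of a hyperplane.  In
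Theorem~\ref{t:universal} it says that a state lies in a ball.

Section~\ref{s:example} presents the idea in its simplest form.
Sections~\ref{s:model} and~\ref{s:time} fix the model and the measure
of speed.  The three theorems are proved in
Sections~\ref{s:periodic}--\ref{s:universal}, and
Section~\ref{s:conclusion} lists what remains open.  The one
graph-theoretic fact that we need is proved in
Appendix~\ref{s:appendix}.

\subsection*{Notation and terminology}

We write $\N=\{0,1,\dots\}$.  On~$\R^d$, the Euclidean norm
is~$|\cdot|$, the maximum norm is~$\|\cdot\|$, the standard basis is
$e_1,\dots,e_d$, and $z^i$ is the $i$th coordinate of~$z$.

A \emph{family} $S=(z_1,\dots,z_q)$ is a nonempty finite list of
points of~$\R^d$, with repetitions allowed.  Its convex hull
is~$\conv S$, its arithmetic mean is~$\overline S$, and
$\mu(S)=\max_{k,l}\|z_k-z_l\|$ is its diameter in the maximum norm.  A
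convex combination of~$S$ in which all weights are positive belongs to
the relative interior of~$\conv S$.

\section{Example}
\label{s:example}

We begin with a scalar rule that is fast for a transparent reason,
although it violates several of Moreau's assumptions.  Along the way
we introduce the graph-theoretic notions used in later sections.

Let $\nodes=\{1,\dots,n\}$ with $n\geq2$, and let $(\nodes,\arcs(t))$,
$t\in\N$, be directed graphs.  If $(l,k)\in\arcs(t)$, then $l$ is a
\emph{neighbor} of~$k$ at time~$t$, and $k$ receives the state of~$l$.
Put
\[
I_k(t)=\{k\}\cup\{l:(l,k)\in\arcs(t)\}.
\]

\begin{definition}[$T$-connectivity]
A directed graph is rooted if it has a node from which there is a
directed path to every other node.  For $T\in\N$, a sequence of graphs
is $T$-connected if $(\nodes,\arcs(t)\cup\dots\cup\arcs(t+T))$ is
rooted for every $t\in\N$.
\end{definition}\noindent
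Rooted graphs are called weakly connected in~\cite{Mo:03}.  The root
may change with time.

\begin{definition}[chain]
A chain over $[t_0,t_1]$ is a sequence of agents
$k(t_0),\dots,k(t_1)$ such that $k(t)\in I_{k(t+1)}(t)$ for
$t_0\leq t<t_1$.
\end{definition}\noindent
In a $T$-connected sequence, any two agents are the ends of two chains
over $[t_0,t_0+\tau]$ that start at the same agent
(Lemma~\ref{l:ancestor} in the Appendix).  We call that agent a
\emph{common ancestor} of the two.

Let the initial states $x_k(0)$ lie in~$[0,1]$.  For $r=1,2,\dots$,
call the times $(r-1)\tau\leq t<r\tau$ the $r$th phase.  At such a
time, agent~$k$ finds the smallest value~$m$ and the largest value~$M$
among the $x_l(t)$ with $l\in I_k(t)$.  If $[m,M]$ contains an odd
multiple of~$2^{-r}$, the agent moves to the smallest one.  Otherwise
it stays where it is.

\begin{proposition}[bisection]\label{p:example}
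For every $T$-connected sequence and every $r\in\N$, the states at
time~$r\tau$ lie in one interval $[j2^{-r},(j+1)2^{-r}]$ with
$j\in\Z$.
\end{proposition}
\begin{proof}
The statement holds for $r=0$.  Assume it for $r-1$.  During phase~$r$
the states remain in the corresponding interval, whose midpoint~$p$ is
the only odd multiple of~$2^{-r}$ that it contains.  An agent with
$M\geq p$ has a new state~$\geq p$, since either $p\in[m,M]$ or $m>p$.
So the inequality $x\geq p$ is passed along every chain, and the same
holds for $x\leq p$.  Consider a common ancestor of the lowest and the
highest agent at the end of the phase.  If it starts the phase at or
above~$p$, then all final states are~$\geq p$.  Otherwise all final
states are~$\leq p$.
\end{proof}

\subsection{Discussion of Proposition~\ref{p:example}}
\begin{enumerate}
\item
For $T=0$ the bound is that of the amortized midpoint
algorithm~\cite{ChFuNo:16}, from which we take the idea of phases of
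length~$\tau$.  Successive subdivision of a fixed grid is also a
familiar device in wait-free approximate agreement~\cite{HeKoRa:13}.
The point here is that nothing is stored or relayed, and that no agent
leaves the interval spanned by what it currently sees.
\item
The rule is discontinuous and not strictly convex.  It needs a known
initial interval and a known starting time.  It is also scalar, and
applying it to all coordinates at once would take an agent in~$\R^d$
out of the convex hull.  Section~\ref{s:periodic} removes all of these
defects.
\end{enumerate}

\section{Multi-agent dynamics}
\label{s:model}

Since we want to design the update rule, it has to be fixed before the
graphs are known.

\begin{data}[protocol]\label{d:protocol}
For every $t\in\N$, $k\in\nodes$ and $I\subseteq\nodes$ with $k\in I$,
a map $g_{t,k,I}:(\R^d)^I\rightarrow\R^d$ such that
$g_{t,k,I}(S)\in\conv S$ for all~$S$.
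\end{data}\noindent
A protocol and a sequence of graphs define the system
\begin{equation}\label{e:system}
x_k(t+1)=g_{t,k,I_k(t)}\big((x_l(t))_{l\in I_k(t)}\big),
\qquad k\in\nodes.
\end{equation}
Along its solutions $x=(x_1,\dots,x_n)$, the set $\conv x(t)$ and the
disagreement $\mu(x(t))$ are non-increasing.  An agent does not move
if it has no neighbors or if all of them share its state.

A protocol is \emph{anonymous} if the new state of agent~$k$ depends
only on~$t$, on~$x_k$ and on the unordered list of its neighbors'
states.  It is \emph{time-invariant} if the maps do not depend on~$t$.
Our lower bounds need no regularity.  The protocols that we construct
satisfy the following.

\begin{assumption}[regularity]\label{a:regular}
The maps $g_{t,k,I}$ are continuous and periodic in~$t$ (possibly
constant), and $g_{t,k,I}(S)$ always lies in the relative interior
of~$\conv S$.
\end{assumption}

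\begin{remark}
Under Assumption~\ref{a:regular}, Eq.~\eqref{e:system} satisfies
Assumptions~1 and~2 of~\cite{Mo:03} for every sequence of graphs.  The
first says that only the neighbors' states are used.  The second asks
for a continuous set-valued map, independent of time for each graph,
whose closed values contain the new state and lie in the relative
interior of the local hull.  The finite set
$\{g_{t,k,I}(S):t\in\N\}$ provides one.
\end{remark}

\section{Convergence time}
\label{s:time}

\begin{definition}[convergence time]
Fix a protocol and $T\in\N$.  For $0<\eps\leq1/2$, let $\TT(\eps)$ be
the least $s\in\N$ such that
\[
\mu(x(t_0+s))\leq\eps\,\mu(x(t_0))
\]
for all $T$-connected sequences, all $t_0\in\N$ and all initial
states~$x(t_0)$.  Put $\TT(\eps)=\infty$ if there is no such~$s$.  The
asymptotic number of steps per halving is
\[
H=\limsup_{\eps\rightarrow0}\frac{\TT(\eps)}{\log_2(1/\eps)}.
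\]
\end{definition}\noindent
The number~$H$ does not depend on the norm used to define~$\mu$.

The benchmark is the following bound.  For $T=0$, both the bound and
its proof are due to F\"ugger, Nowak and Schwarz~\cite{FuNoSc:21}, who
also allow algorithms with memory.  We repeat the argument in our
notation.

\begin{proposition}[lower bound]\label{p:lower}
If $n\geq4$, every protocol satisfies
\[
\TT(\eps)\geq(n-2)(T+1)\big(\log_2(1/\eps)-1\big).
\]
\end{proposition}
\begin{proof}
We may assume that $\TT(\eps)<\infty$, so that the states always
converge to a common point.  For $i\in\{1,2,3\}$, let $\Psi_i$ consist
of the arcs $(1,4)$, $(2,4)$, $(3,4)$, the path
$4\rightarrow5\rightarrow\dots\rightarrow n$, and the arcs $(n,j)$
with $j\in\{1,2,3\}\setminus\{i\}$.  This graph is rooted at~$i$, and
$i$ has no neighbor in it.  A \emph{block of type~$i$} consists of
$n-2$ copies of~$\Psi_i$, each followed by $T$ empty graphs.  Every
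concatenation of blocks is $T$-connected.

Given the state after a number of blocks, let $Y$ be the set of limits
over all continuations by blocks.  Let $Y_i$ be the set of limits over
the continuations that begin with type~$i$, so that
$Y=Y_1\cup Y_2\cup Y_3$.  Let $\{i,j,l\}=\{1,2,3\}$ and compare the
effect of the next block being of type~$i$ or of type~$j$.  The state
of agent~$4$ can first differ after the second nonempty graph, and
that of agent~$n$ after the $(n-2)$th.  Hence agent~$l$ ends both
blocks at the same point.  Continuing with type~$l$ forever shows that
this point is in $Y_i\cap Y_j$.  The three sets thus intersect
pairwise, and one of them has at least half the diameter of~$Y$.

Start from a state with $\mu(x(0))=\|x_1(0)-x_2(0)\|=1$.  Then $Y$
contains $x_1(0)$ and~$x_2(0)$.  Since $Y$ always lies in the convex
hull of the current states, some choice of $s$~blocks leaves
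$\mu\geq2^{-s}$.  For $s=\lceil\log_2(1/\eps)\rceil-1$ this
exceeds~$\eps$.
\end{proof}

\section{Periodic protocols}
\label{s:periodic}

\begin{theorem}[linear time]\label{t:periodic}
Let $n\geq2$, $T\geq0$, $d\geq1$ and $\tau=(n-1)(T+1)$.  Let $L$ be
any integer such that $Q=2^L\geq64\tau$, and put $P=d(L+3)\tau$.
There is an anonymous protocol on~$\R^d$ of period~$2P$ that satisfies
Assumption~\ref{a:regular} and has the following properties.
\begin{enumerate}
\item\label{i:speed}
For all $0<\eps\leq1/2$,
\[
\TT(\eps)\leq\Big(1+\frac3L\Big)\,d\tau\,\big(\log_2(1/\eps)+4L\big).
\]
\item\label{i:noise}
If arbitrary disturbances of maximum norm at most~$\xi$ are added to
the right-hand side of Eq.~\eqref{e:system}, then for every
$T$-connected sequence every solution satisfies
$\limsup_{t\rightarrow\infty}\mu(x(t))\leq64Q^3P\xi$.
\end{enumerate}
Consequently, for $n\geq4$, the infimum of~$H$ over the protocols that
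satisfy Assumption~\ref{a:regular} obeys
\begin{equation}\label{e:main}
(n-2)(T+1)\;\leq\;\inf H\;\leq\;d\,(n-1)(T+1).
\end{equation}
\end{theorem}\noindent
With the smallest admissible~$L$, Item~\ref{i:speed} reads
$\TT(\eps)=O(d\tau\log(\tau/\eps))$, and the gain in
Item~\ref{i:noise} is polynomial in $d$ and~$\tau$.  In particular,
the speed does not come from memory hidden in the remote digits of a
real number.

\subsection{Construction}

The agents do not know the size of the disagreement.  They therefore
run the bisection at infinitely many, widely separated scales at once,
and each agent applies the scale suggested by what it sees.  An agent
picks too fine a scale only when its neighbors are so close that its
move hardly matters.  The coordinates are treated one after another,
as in multidimensional Byzantine agreement~\cite{MeHeVaGa:15}.

\emph{Schedule.}  Write each $t\in\N$ uniquely as
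\[
t=\nu P+\big((i-1)(L+3)+r\big)\tau+t'
\]
with $\nu\in\N$, $1\leq i\leq d$, $0\leq r\leq L+2$ and
$0\leq t'<\tau$.  We say that $t$ belongs to \emph{epoch}~$\nu$ and to
\emph{phase}~$(i,r)$ of that epoch.  The \emph{scales} of epoch~$\nu$
are the elements of
\[
\WW_\nu=\{Q^{2j-\nu}:j\in\Z\}.
\]
The rest of the construction refers to a fixed time~$t$.

\emph{Scalar rule.}  For $W\in\WW_\nu$ put $\sigma_r=2^{1-r}W$.  The
\emph{pivots} are all multiples of~$\sigma_0$ if $r=0$, and the odd
multiples of~$\sigma_r$ if $r\geq1$.  Their spacing is
\begin{equation}\label{e:spacing}
h_0=2W,\qquad h_r=\sigma_{r-1}\geq W/Q\quad(1\leq r\leq L+2).
\end{equation}
Let $\pi:\R\rightarrow\R$ be the continuous, non-decreasing function
that equals~$p$ on $[p-\frac38h_r,\,p+\frac38h_r]$ for every pivot~$p$
and is affine on the gaps between these intervals.  For $m\leq M$, let
$F_W(m,M)$ be the point of $[m,M]$ nearest to $\pi((m+M)/2)$.

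\emph{Lifting to the convex hull.}  For a family $S=(z_1,\dots,z_q)$
put $m=\min_kz_k^i$ and $M=\max_kz_k^i$.  Let $\lambda$ be the
probability vector that minimizes
\[
\Big(\sum_k\lambda_kz_k^i-F_W(m,M)\Big)^2
+\Big(\frac{2W}{Q^2}\Big)^2\sum_k\lambda_k^2,
\]
and put $G_W(S)=\sum_k\lambda_kz_k$.  The objective is jointly
continuous and strictly convex in~$\lambda$.  The minimizer is
therefore unique, and $G_W$ is continuous and does not depend on the
order of the list.  Some probability vector makes the first term
vanish, so the minimum is at most $(2W/Q^2)^2$.  Hence
\begin{equation}\label{e:lift}
|G_W(S)^i-F_W(m,M)|\leq2W/Q^2.
\end{equation}

\emph{Choice of scale.}  If $\mu(S)=0$, put $g_t(S)=\overline S$.
Otherwise let $W$ be the unique element of~$\WW_\nu$ with
$2W/Q^2<\mu(S)\leq2W$, and put
\begin{gather}
\beta=\min\Big\{1,\;\frac{Q^2\mu(S)}{2W}-1\Big\},\nonumber\\
g_t(S)=(1-Q^{-2})\big(\beta G_W(S)+(1-\beta)G_{W/Q^2}(S)\big)
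+Q^{-2}\,\overline S.\label{e:protocol}
\end{gather}
Every agent uses the map $g_{t,k,I}=g_t$.

As $\mu(S)$ decreases to $2W/Q^2$, the weight~$\beta$ tends to~$0$, so
the formulas for adjacent scales agree at their common boundary.
Continuity where $\mu(S)=0$ follows from $g_t(S)\in\conv S$.  Each
point of~$S$ has weight at least $1/(nQ^2)$, and
$\WW_{\nu+2}=\WW_\nu$.  The protocol is thus anonymous, has
period~$2P$ and satisfies Assumption~\ref{a:regular}.

\subsection{Analysis}

The first lemma says that the protocol follows the scalar rule of
\emph{every} sufficiently large scale, up to a small fraction of that
scale.

\begin{lemma}\label{l:track}
Let $t$ belong to phase~$(i,r)$ of epoch~$\nu$.  If $W\in\WW_\nu$ and
$\mu(S)\leq2W$, then $|g_t(S)^i-F_W(m,M)|\leq4W/Q^2$.
\end{lemma}
\begin{proof}
Both numbers lie in~$[m,M]$, which settles the case
$\mu(S)<4W/Q^2$.  In the other case, Eq.~\eqref{e:protocol} applies
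with this~$W$ and with $\beta=1$.  Then
$\|g_t(S)-G_W(S)\|\leq Q^{-2}\mu(S)\leq2W/Q^2$, and
Eq.~\eqref{e:lift} gives the result.
\end{proof}

\begin{lemma}[one epoch]\label{l:epoch}
Consider a $T$-connected sequence and a solution with disturbances of
norm at most $\xi\geq0$.  Let $W\in\WW_\nu$ satisfy
$W\geq\mu(x(\nu P))$ and $W\geq32QP\xi$.  Then $\mu(x(t))\leq2W$ for
$\nu P\leq t\leq(\nu+1)P$, and
\[
\mu\big(x((\nu+1)P)\big)\leq W/Q.
\]
\end{lemma}
\begin{proof}
All times in this proof lie in $[\nu P,(\nu+1)P]$, and all pivots
belong to the scale~$W$.  Put
\[
\eta=4W/Q^2+\xi,\qquad\gamma=W/(8Q).
\]
From $Q\geq64\tau$, $\tau\leq P$ and Eq.~\eqref{e:spacing} we obtain
\begin{equation}\label{e:slack}
\tau\eta+P\xi\leq\frac{W}{16Q}+2P\xi\leq\gamma\leq\frac{h_r}8,
\qquad0\leq r\leq L+2.
\end{equation}

Fix a coordinate~$i$ and write $y_k=x_k^i$.  In one step,
$\min_ky_k$ can decrease, and $\max_ky_k$ can increase, by at
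most~$\xi$.  So all values~$y_k(t)$ of the epoch lie in one
interval~$J$ of length at most $W+2P\xi\leq\frac54W$.  As $i$ is
arbitrary, this proves the first assertion.  It also shows that
Lemma~\ref{l:track} applies at every step.  Thus, during the
phases~$(i,r)$,
\begin{equation}\label{e:track}
|y_k(t+1)-F_W(m,M)|\leq\eta,
\end{equation}
where $m$ and~$M$ are the least and the largest of the $y_l(t)$ with
$l\in I_k(t)$.

\begin{claim}\label{c:cut}
Let $p$ be a pivot of phase~$(i,r)$, and suppose that
$|y_k(t)-p|\leq\frac58h_r$ for all~$k$ throughout that phase.  Then,
from the end of the phase to the end of the epoch, either all
$y_k(t)\geq p-\gamma$ or all $y_k(t)\leq p+\gamma$.
\end{claim}\noindent
To prove this, let the phase start at time~$t_0$.  Take two agents
with the least and the largest value of $y_k(t_0+\tau)$, and a common
ancestor~$k_0$ of them.  Suppose that $y_{k_0}(t_0)\geq p$; the other
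case is symmetric.  We show by induction on $s\leq\tau$ that, after
$s$~steps along the chain from~$k_0$ to the lowest agent, the value is
at least $p-s\eta$.  If this holds for some $s<\tau$, then the next
agent of the chain sees
\[
M\geq p-s\eta\geq p-\tfrac18h_r,\qquad m\geq p-\tfrac58h_r.
\]
Hence $(m+M)/2\geq p-\frac38h_r$, so that $\pi((m+M)/2)\geq p$ and
\[
F_W(m,M)\geq\min\{M,p\}\geq p-s\eta.
\]
Eq.~\eqref{e:track} completes the induction.  We conclude that
$\min_ky_k(t_0+\tau)\geq p-\tau\eta$.  The minimum drops by at most
$P\xi$ in the rest of the epoch, and Eq.~\eqref{e:slack} gives
Claim~\ref{c:cut}.

Call $[j\sigma_r,(j+1)\sigma_r]$, with $j\in\Z$, a \emph{cell of
level~$r$}.  We now show that, for each~$r$, there is a cell~$J_r$ of
level~$r$ such that all $y_k(t)$ are within~$\gamma$ of~$J_r$ from the
end of phase~$(i,r)$ to the end of the epoch.
\begin{enumerate}
\item
Let $r=0$.  If $J$ contains no pivot, it is contained in a cell of
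level~$0$.  If $J$ contains a pivot~$p$, then Claim~\ref{c:cut}
applies because $\frac54W=\frac58h_0$.  We may then take for~$J_0$ one
of the two cells with endpoint~$p$.
\item
Let $r\geq1$.  The midpoint~$p$ of~$J_{r-1}$ is a pivot of
phase~$(i,r)$.  During that phase all values are within
$\frac12h_r+\gamma\leq\frac58h_r$ of~$p$.  By Claim~\ref{c:cut}, we
may take for~$J_r$ one of the two halves of~$J_{r-1}$.
\end{enumerate}
At the end of the epoch the values~$y_k$ therefore differ by at most
\[
\sigma_{L+2}+2\gamma=\frac W{2Q}+\frac W{4Q}\leq\frac WQ.
\]
This holds for every coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:periodic}]
(Item~\ref{i:speed}.)  Let $D=\mu(x(t_0))>0$.  Some epoch~$\nu$ starts
within $P$~steps of~$t_0$.  Choose $W\in\WW_\nu$ with $D\leq W<Q^2D$.
Since $W/Q\in\WW_{\nu+1}$, Lemma~\ref{l:epoch} with $\xi=0$ can be
applied repeatedly, and it gives $\mu\leq Q^{2-s}D$ after $s$~epochs.
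Taking $s=2+\lceil\log_2(1/\eps)/L\rceil$ yields
$\TT(\eps)\leq P(4+\log_2(1/\eps)/L)$, which is the stated bound.

(Item~\ref{i:noise}.)  We may assume $\xi>0$.  Put $W^*=32QP\xi$, and
let $W_\nu$ be the least element of~$\WW_\nu$ that is at least
$\max\{\mu(x(\nu P)),W^*\}$.  Apply Lemma~\ref{l:epoch} with
$W=W_\nu$.  If $W_\nu/Q\geq W^*$, it gives $W_{\nu+1}\leq W_\nu/Q$.
Otherwise it gives $\mu(x((\nu+1)P))<W^*$, and hence
$W_{\nu+1}\leq Q^2W^*$.  So $W_\nu\leq Q^2W^*$ for all large~$\nu$,
and $\mu\leq2Q^2W^*=64Q^3P\xi$ throughout those epochs.

Finally, Item~\ref{i:speed} gives $H\leq(1+3/L)d\tau$, where $L$ may
be arbitrarily large.  With Proposition~\ref{p:lower}, this proves
Eq.~\eqref{e:main}.
\end{proof}

\begin{remark}
The numbers $n$ and~$T$ enter the proof of Items~\ref{i:speed}
and~\ref{i:noise} only through the existence of common ancestors over
intervals of length~$\tau$.  Any integer upper bound on $(n-1)(T+1)$
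can therefore be used in place of~$\tau$.
\end{remark}

\section{Time-invariant protocols}
\label{s:lower}

It is natural to ask whether a sufficiently ingenious nonlinearity
could replace the clock.  The answer is negative, even if
discontinuous maps are allowed.

\begin{theorem}[the clock is needed]\label{t:lower}
Let $n\geq3$, $T\geq2$ and $\ell=\lfloor n/3\rfloor(T-1)\geq4$.  In
every dimension, every anonymous time-invariant protocol satisfies
\[
\TT(\eps)\geq\ell^2\Big(\frac{\log_2(1/\eps)}{\log_2\ell}-1\Big),
\qquad\mbox{and hence}\qquad H\geq\frac{\ell^2}{\log_2\ell}.
\]
\end{theorem}

\subsection{A slow sequence of graphs}

In the graphs below, no agent has more than one neighbor at a time.
Let $f_b(c)$ be the new state of an agent at~$c$ whose only neighbor
is at~$b$, and let $f_b^\ell$ be the $\ell$th iterate of~$f_b$.  Put
$q=\lfloor n/3\rfloor$ and divide the agents into three groups, each
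with at least $q$~members.

To each ordering $(A,B,C)$ of the groups we associate a finite
sequence of graphs, called the \emph{move} $(A,B,C)$.  Split~$B$ into
nonempty parts $B_1,\dots,B_q$, and choose agents $k_0\in A$ and
$k_j\in B_j$.  The move has $q$~rounds of $T$~steps each.  The arcs of
round~$j$ are the following.
\begin{itemize}
\item
At each of the steps $1,\dots,T-1$: from~$k_j$ to every member of~$C$.
\item
In addition, at step $T-1$: from~$k_0$ to every other member of
$A\cup B_j$, and from~$k_j$ to every member of
$B_{j+1}\cup\dots\cup B_q$.
\item
At step~$T$: from~$k_j$ to every member of
$B_1\cup\dots\cup B_{j-1}$.
\end{itemize}

\begin{lemma}\label{l:move}
Every infinite concatenation of moves is $T$-connected.  If the
members of $A$, $B$ and~$C$ are at the points $a$, $b$ and~$c$
respectively, then after the move $(A,B,C)$ they are at $a$, $f_a(b)$
and $f_b^\ell(c)$.
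\end{lemma}
\begin{proof}
The union of the last two graphs of a round is rooted at~$k_0$.  All
rounds have length~$T$, so any $T+1$ consecutive steps include the
last two steps of some round.

The members of~$A$ receive no state other than~$a$.  The part~$B_j$
receives only the state~$b$ before round~$j$.  It moves to~$f_a(b)$ at
step $T-1$ of round~$j$, and afterwards receives only the
state~$f_a(b)$.  The members of~$C$ receive the state~$b$ exactly
$q(T-1)=\ell$ times, and nothing else.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Place each group at a single point, with $\mu(x(0))=1$.  We build the
sequence of graphs in stages.  At the start of a stage, name the
groups so that their positions satisfy $\|a-b\|=D$, where $D$ is the
current value of~$\mu$.  There are two cases.
\begin{enumerate}
\item
If $\|f_b^\ell(c)-b\|\leq D/\ell$, make the move $(A,B,C)$ once.  The
groups $A$ and~$C$ are then at distance at least $(1-1/\ell)D$.  This
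is at least $\ell^{-1/\ell}D$, because
$(1-1/\ell)^\ell\geq1/4\geq1/\ell$.
\item
Otherwise, make the move $(B,C,A)$ $\ell$~times.  Group~$B$ stays
at~$b$ and group~$C$ arrives at $f_b^\ell(c)$.  Their distance
exceeds~$D/\ell$.
\end{enumerate}
In both cases, a stage of $s$~moves ends with
$\mu\geq\ell^{-s/\ell}D$.  A move takes $qT$ steps, so
$\mu(x(t))\geq\ell^{-t/(\ell qT)}$ whenever a stage ends at time~$t$.
Each stage takes at most $\ell qT$ steps, $\mu$ is non-increasing, and
$qT\geq\ell$.  Therefore
\[
\mu(x(t))\geq\ell^{-1-t/(\ell qT)}\geq\ell^{-1-t/\ell^2},
\qquad\forall t\in\N,
\]
and the theorem follows.
\end{proof}

\subsection{Discussion of Theorem~\ref{t:lower}}
\begin{enumerate}
\item
The first case of the proof is the mechanism of Moreau's
counterexample \cite[Section~6.1]{Mo:03}: a messenger listens to an
agent for so long that it has nothing left to tell.  A protocol can
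prevent this by making followers slow, but the second case then
supplies their messages as rarely as possible.  An agent without a
clock cannot tell frequent messages from rare ones.
\item
For fixed~$d$, $n\geq3$ and $T\geq2$, Theorems~\ref{t:periodic}
and~\ref{t:lower} separate periodic from time-invariant anonymous
protocols by a factor at least of the order of $\tau/\log\tau$.
\end{enumerate}

\section{A protocol without parameters}
\label{s:universal}

The equal-weights rule needs no clock and no knowledge of $n$ or~$T$.
We now show that these advantages are compatible with polynomial
convergence time.

\begin{theorem}[polynomial time without a clock]\label{t:universal}
For every $d\geq1$ there is a map~$g$ on families in~$\R^d$ with the
following properties.  For every $n\geq2$, the maps $g_{t,k,I}=g$ form
an anonymous time-invariant protocol that satisfies
Assumption~\ref{a:regular}.  For every $T\geq0$, $\rho\geq1$ and
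$0<\eps\leq1$, every $T$-connected sequence, and every solution with
$|x_k(0)|\leq\rho$ for all~$k$,
\[
\mu(x(t))\leq\eps\qquad\mbox{whenever}\qquad
t\geq\big(32\,n\tau\rho^2/\eps\big)^{16^{d+1}}.
\]
\end{theorem}

The coordinate directions, which took turns in time in
Section~\ref{s:periodic}, now take turns in scale.  For $j\in\N$ put
$s_j=2^{-4^j}$, so that $s_{j+1}=s_j^4$.  Let $u_0,u_1,\dots$ be the
periodic repetition of $e_1,-e_1,\dots,e_d,-e_d$, and define
\[
\phi_j(z)=\langle u_j,z\rangle+s_j|z|^2.
\]
The quadratic term will prevent a long step, made for the sake of
another direction, from ending near the maximum of~$\phi_j$.

For a family~$S$, let $\Delta$ be its Euclidean diameter, and let
$p_j(S)$ be the unique minimizer of~$\phi_j$ on~$\conv S$.  If
$\Delta=0$ or $\Delta\geq s_0$, put $g(S)=\overline S$ and $\alpha=1$.
If $s_{j+1}\leq\Delta\leq s_j$, put
\begin{equation}\label{e:universal}
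g(S)=(1-\alpha)\,p_j(S)+\alpha\,\overline S,\qquad
\alpha=\max\Big\{\frac{s_{j+1}}\Delta,\;\frac{2\Delta}{s_j}-1\Big\}.
\end{equation}
Here $0<\alpha\leq1$, and $\alpha=1$ at both ends of the range
of~$\Delta$, so the definitions are consistent.  Each~$p_j$ is
continuous, by uniqueness of the minimizer.  Hence $g$ is continuous
where $\Delta>0$, and it is continuous where $\Delta=0$ because
$g(S)\in\conv S$.  All weights are positive, so
Assumption~\ref{a:regular} holds.

\begin{lemma}[depth is inherited]\label{l:depth}
Let $K$ be a compact convex subset of $\{z:|z|\leq\rho\}$, and let
$s_j\leq1/(2\rho)$.  Put
\[
\delta_j(z)=\max_K\phi_j-\phi_j(z),\qquad\theta_j=\frac{s_j^3}{8n}.
\]
For every family~$S$ of at most $n$~points of~$K$ and every point~$z$
of~$S$,
\[
\delta_j(g(S))\geq\min\{\delta_j(z),\theta_j\}-2s_{j+1}.
\]
\end{lemma}
\begin{proof}
On~$K$, the function~$\delta_j$ is non-negative and concave, and its
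Euclidean Lipschitz constant is at most $1+2s_j\rho\leq2$.  Clearly
$\delta_j(p_j(S))\geq\delta_j(z)$.  For $S=(z_1,\dots,z_q)$ we also
have
\begin{equation}\label{e:mean}
\delta_j(\overline S)
=\frac1q\sum_k\delta_j(z_k)+\frac{s_j}q\sum_k|z_k-\overline S|^2
\geq\frac{s_j\Delta^2}{2n},
\end{equation}
since two points at distance~$\Delta$ contribute at least $\Delta^2/2$
to the last sum.  There are four cases.
\begin{enumerate}
\item
If $\Delta\geq s_j$, then $\alpha\Delta\geq s_j$ by the definition
of~$g$.  Concavity, non-negativity and Eq.~\eqref{e:mean} give
$\delta_j(g(S))\geq\alpha\,\delta_j(\overline S)\geq
s_j^3/(2n)\geq\theta_j$.
\item
If $s_j/2\leq\Delta<s_j$, then $\delta_j(\overline S)\geq\theta_j$ by
Eq.~\eqref{e:mean}.  Concavity gives
$\delta_j(g(S))\geq\min\{\delta_j(z),\theta_j\}$.
\item
If $s_{j+1}\leq\Delta<s_j/2$, then $\alpha\Delta=s_{j+1}$, and so
$|g(S)-p_j(S)|\leq s_{j+1}$.
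\item
If $\Delta<s_{j+1}$, then $|g(S)-z|\leq s_{j+1}$.
\end{enumerate}
In the last two cases the Lipschitz bound gives
$\delta_j(g(S))\geq\delta_j(z)-2s_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:universal}]
Put $\omega=\eps/(32n\tau\rho^2)$ and fix a coordinate~$i$.  Let $j$
be the least index such that $s_j\leq\omega$ and $u_j=e_i$.  Then
$u_{j+1}=-e_i$.  Since $s_0>\omega$, there is a last index~$j'$ with
$s_{j'}>\omega$, and $j+1\leq j'+2d+1$.  Hence
\begin{equation}\label{e:scale}
s_{j+1}\geq\omega^{4^{2d+1}}.
\end{equation}
Consider
\[
w(t)=\max_kx_k^i(t)-\min_kx_k^i(t),\qquad
V(t)=\max_k\phi_j(x_k(t))+\max_k\phi_{j+1}(x_k(t)).
\]
The convex hull of the states is non-increasing, and $\phi_j$ and
$\phi_{j+1}$ are convex.  So $w$ and both terms of~$V$ are
non-increasing.  Moreover,
\[
0\leq w(t)\leq V(t)\leq2\rho+2\omega\rho^2\leq3\rho.
\]
We show that
\begin{equation}\label{e:decrease}
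w(t_0)>\eps\quad\Longrightarrow\quad
V(t_0+\tau)\leq V(t_0)-\theta_{j+1}/2.
\end{equation}

Define $\delta_j$ and~$\delta_{j+1}$ with $K=\conv x(t_0)$, which
contains all later states.  Take an agent that maximizes~$\phi_j$ and
an agent that maximizes~$\phi_{j+1}$ at time $t_0+\tau$.  Let $z$ be
the state at time~$t_0$ of a common ancestor of the two.  The linear
parts of $\phi_j$ and~$\phi_{j+1}$ cancel, so
\[
\delta_j(z)+\delta_{j+1}(z)=V(t_0)-(s_j+s_{j+1})|z|^2
\geq\eps-2\omega\rho^2\geq\eps/2.
\]
Thus $\delta_a(z)\geq\eps/4\geq\theta_a$ for some $a\in\{j,j+1\}$.
Apply Lemma~\ref{l:depth}, with index~$a$, at each step of the chain
from the ancestor to the maximizer of~$\phi_a$.  At the end of the
chain, $\delta_a$ is at least
\[
\theta_a-2\tau s_a^4\geq\theta_a/2\geq\theta_{j+1}/2,
\]
where we used $s_a\leq1/(32n\tau)$.  The corresponding term of~$V$ has
decreased by that amount, which proves Eq.~\eqref{e:decrease}.

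It follows that $w(s\tau)>\eps$ for at most
$6\rho/\theta_{j+1}=48n\rho/s_{j+1}^3$ values of $s\in\N$.  As $w$ is
non-increasing, $w(t)\leq\eps$ for all $t\geq48n\tau\rho/s_{j+1}^3$.
By Eq.~\eqref{e:scale},
\[
48n\tau\rho/s_{j+1}^3\leq\omega^{-2-3\cdot4^{2d+1}}
\leq\omega^{-16^{d+1}}.
\]
This bound is the same for all coordinates.
\end{proof}

\begin{remark}[a power of $1/\eps$ is unavoidable]
Consider any anonymous time-invariant protocol for three agents.
Suppose that there are constants $C_0,\kappa>0$ such that, for every
$T\geq2$ and every $T$-connected sequence, all solutions that start in
the unit ball satisfy $\mu\leq1$ after $C_0T^\kappa$ steps.  For
$\ell\geq1$, let
\[
E(\ell)=\sup\{\|f_b^\ell(c)-b\|:|b|,|c|\leq1\}
\]
be the worst error of an agent that has followed a fixed leader for
$\ell$~steps.  Take $T=\ell+1$, start from $(e_1,-e_1,0)$, and always
make a move $(A,B,C)$ with $\|a-b\|=\mu$.  By Lemma~\ref{l:move}, each
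move reduces~$\mu$ by at most~$E(\ell)$.  Hence
$E(\ell)\geq1/\lceil C_0(\ell+1)^\kappa\rceil$.  A single protocol of
this kind therefore cannot be both polynomial in~$T$ and logarithmic
in~$1/\eps$.
\end{remark}

\section{Conclusion}
\label{s:conclusion}

Exponentially slow convergence on time-dependent directed graphs is
not forced by lack of memory, by continuity, or by strict convexity.
Agents with a common clock, a common coordinate system and a bound
on~$\tau$ can respect all three constraints and, asymptotically, halve
their disagreement in about $d\tau$ steps.  On the line, and for
$T=0$, this is within a factor $(n-1)/(n-2)$ of what any algorithm can
achieve.  Identical agents without a clock lose a factor at least of
the order of $\tau/\log\tau$ when $d$ is fixed and $T\geq2$.  They can
still reach any absolute accuracy in polynomial time, with no
knowledge of the network.

Several questions remain.  We do not know whether the factor~$d$ in
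Eq.~\eqref{e:main} is necessary.  We have not shown that
Theorem~\ref{t:lower} is sharp, and it does not cover $T\leq1$.  The
exponent in Theorem~\ref{t:universal} is far too large for practical
use, and we do not know whether it has to depend on~$d$.  We also do
not know whether, for $d\geq2$, a continuous time-invariant protocol
tuned to $n$ and~$T$ can have polynomial~$H$.  Finally, our protocols
agree on some point of the initial convex hull, which in general is
not the average.  They therefore do not decide whether the quadratic
lower bound of Olshevsky and Tsitsiklis~\cite{OlTs:11} for computing
the average extends beyond smooth time-invariant rules.

\appendix

\section{Graph-theoretic result}
\label{s:appendix}

The following fact is known.  For $T=0$ it is the statement
in~\cite{ChFuNo:15} that a product of $n-1$ rooted graphs is nonsplit,
and a similar count appears in the proof of
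\cite[Theorem~3]{Mo:03}.

\begin{lemma}[common ancestor]\label{l:ancestor}
Consider a $T$-connected sequence, a time $t_0\in\N$ and agents
$k_1,k_2$.  With $\tau$ as in Eq.~\eqref{e:tau}, there are two chains
over $[t_0,t_0+\tau]$ that start at the same agent and end at $k_1$
and~$k_2$ respectively.
\end{lemma}
\begin{proof}
For $t_0\leq t\leq t_0+\tau$ and $i=1,2$, let $\LL_i(t)$ be the set of
first agents of the chains over $[t,t_0+\tau]$ that end at~$k_i$.  A
chain may stay at an agent, so $\LL_i(t)\supseteq\LL_i(t+1)$.  Suppose
that $\LL_1(t_0)$ and $\LL_2(t_0)$ are disjoint.  Then the two sets
are disjoint at all times.

Let $s=t_0+j(T+1)$ with $0\leq j\leq n-2$.  A root of the union of the
graphs over $[s,s+T]$ lies outside $\LL_i(s+T+1)$ for some~$i$.  Hence
there are $t\in[s,s+T]$ and $(a,b)\in\arcs(t)$ with
$a\notin\LL_i(s+T+1)$ and $b\in\LL_i(s+T+1)$.  Since
$b\in\LL_i(t+1)$, we get $a\in\LL_i(t)\subseteq\LL_i(s)$.

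Going backwards in time, the total size of the two sets thus starts
at~$2$ and grows on each of $n-1$ intervals.  At time~$t_0$ it is at
least $n+1$, which is impossible for disjoint subsets of~$\nodes$.
\end{proof}

\end{document}
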